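# Price Strategy Implementation with Constant Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company wants to move from its current item prices to new ones. Each customer's contract price is an affine function of the item prices, and in the target market it may grow by a factor of at most $1+\delta$ per period, where $\delta>0$. For positive current contract prices, Berger, Grigoriev and van Loon showed that the shortest transition takes $\max\{1,\lceil\log_{1+\delta}q\rceil\}$ periods, where $q$ is the largest ratio of new to current contract price in the target market. We give a simpler proof. We write down a schedule under which each customer stays the same amount below her cap in every period, so that feasibility follows from a single identity.

**Keywords:** Pricing problems, affine pricing, gradual price changes, amortization

## 1 Introduction

We work in the model of Berger, Grigoriev and van Loon [1]. There are $m$ item types and $n$ customers. Under a price vector $p\in\mathbb{R}^m_+$, customer $j$ is charged the *contract price*

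$$p(j)=d_{j0}+d_{j1}p_1+\cdots+d_{jm}p_m,$$

where the coefficients $d_{jk}$ are nonnegative. Her valuation is $b_j$, and $B=\max_j b_j$.

The company charges $p^0\in\mathbb{R}^m_+$ today and wants to end up at $p^*\in\mathbb{R}^m_+$, where $p^*\neq p^0$. Its *target market* $W^*=\{j: p^*(j)\le b_j\}$ consists of the customers who can afford the new prices. Fix $\delta>0$. An *implementation in $N$ steps* is a sequence $p^0,p^1,\ldots,p^N$ in $\mathbb{R}^m_+$ with the following two properties.

**Constraint 1.** $\;p^t(j)\le(1+\delta)\,p^{t-1}(j)$ for all $j\in W^*$ and $t=1,\ldots,N$.

**Constraint 2.** $\;p^N=p^*$.

**Problem 1.** Find an implementation with as few steps as possible.

The minimum number of steps is denoted by $t_{\max}$. The difficulty is that contract prices cannot be steered separately, since one price vector must serve all customers in each period.

### 1.1 Related work

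Problem 1 was posed and solved in [1, Theorems 1 and 2], in the affine pricing model of [2]. Our comparisons refer to the 2008 memorandum. We have not seen the text of its journal version, and we know of no other proof.

The lower bound in [1] iterates Constraint 1, and we keep that argument. We also take from [1] the idea of staying on the segment from $p^0$ to $p^*$. There the segment is traversed greedily. Each position is defined from the previous one by a minimum over the customers, and the resulting step is checked to be feasible. A second computation shows that the minimum is always attained by a customer with the largest ratio $p^*(j)/p^0(j)$, which yields the number of steps. In the resulting *straight line algorithm*, the last step is treated separately.

The interpolation weights that we use are classical. In the theory of interest, they give the fraction of a loan that has been repaid after $t$ of $N$ equal payments [3]. They are also a special case of the weights in Nussbaum's geodesics for Thompson's metric on a cone [4, 5]. The optimality of a straight segment has a geometric counterpart as well: segments are shortest paths in the Funk metric [6]. We use no result from these works.

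### 1.2 Our results

We reprove the main theorem of [1], its Theorem 1, in full. Our change is to fix the number of steps first and to spread each customer's slack in Constraint 1 evenly over them. The schedule then has a closed form that does not involve the demands, and one identity verifies it for all customers and all periods. The proof needs no recursion, no extremal customer and no special last step. It also does not distinguish rising from falling contract prices.

The schedule can be computed with $O(nm+m\,t_{\max})$ arithmetic operations. For fixed $\delta$ and a fixed positive lower bound on the current contract prices, this is the bound $O(nm+m\log B)$ of [1, Theorem 2].

## 2 Implementation in minimal time

As in [1], we need the ratios of new to current contract prices to be defined. We therefore assume that $W^*\ne\emptyset$ and that $p^0(j)>0$ for all $j\in W^*$. In [1], positivity comes from assuming that all current item prices are positive. Put

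$$r=1+\delta,\qquad q=\max_{j\in W^*}\frac{p^*(j)}{p^0(j)},\qquad t_q=\max\{1,\lceil\log_r q\rceil\},$$

with $t_q=1$ if $q=0$. Thus $t_q$ is the least integer $N\ge1$ with $q\le r^N$.

**Theorem 1.** *Under these assumptions, an implementation in $N\ge1$ steps exists if and only if*

$$p^*(j)\le r^N p^0(j)\quad\text{for all } j\in W^*. \tag{1}$$

*Hence $t_{\max}=t_q$.*

*Proof.* Any implementation in $N$ steps gives (1), by applying Constraint 1 $N$ times. Conversely, suppose that (1) holds, and set

$$p^t=p^0+\frac{r^t-1}{r^N-1}\,(p^*-p^0),\qquad t=0,\ldots,N. \tag{2}$$

The fraction increases from $0$ to $1$, so these vectors lie in $\mathbb{R}^m_+$ and run from $p^0$ to $p^*$. Contract prices are affine, and $r(r^{t-1}-1)-(r^t-1)=-\delta$. For $j\in W^*$ and $1\le t\le N$, we therefore have

$$r\,p^{t-1}(j)-p^t(j)=\delta p^0(j)-\delta\,\frac{p^*(j)-p^0(j)}{r^N-1}=\delta\,\frac{r^Np^0(j)-p^*(j)}{r^N-1}\ge0. \tag{3}$$

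This is Constraint 1. Finally, (1) says that $q\le r^N$, and $p^0\neq p^*$ rules out $N=0$. □

The slack in (3) does not depend on $t$. Accordingly, we call the following procedure the *constant slack algorithm*: compute $q$, put $N=t_q$, and output the vectors (2).

**Theorem 2.** *Under the same assumptions, the constant slack algorithm solves Problem 1 with $O(nm+m\,t_q)$ arithmetic operations and comparisons. If $p^0(j)\ge\beta>0$ for all $j\in W^*$, then for fixed $\delta$ and $\beta$, and $B\ge2$, this is $O(nm+m\log B)$.*

*Proof.* Correctness was shown above. Evaluating all contracts at $p^0$ and $p^*$ gives $W^*$ and $q$ in $O(nm)$ operations. Repeated multiplication by $r$ gives $t_q$ and the powers $r,\ldots,r^{t_q}$ in $O(t_q)$ operations. Each vector in (2) takes $O(m)$ more. In the target market we have $p^*(j)\le B$, so $q\le B/\beta$ and $t_q=O(\log B)$. □

The dependence on $\delta$ and $\beta$ is left implicit in [1]. It cannot be avoided by any algorithm that lists all $t_q$ price vectors.

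We close the section with an example and a remark that relate (2) to the construction in [1]. The proofs above do not depend on them.

*Example 1.* Let $\delta=1$, $p^0=(1,1)$ and $p^*=(3,\frac12)$. Suppose that the target market has two customers, with contract prices $p_1$ and $p_2$. Then $q=3$ and $t_q=2$, and (2) gives

$$(1,1),\qquad(\tfrac53,\tfrac56),\qquad(3,\tfrac12).$$

In both steps, the first customer has slack $\frac13$ and the second has slack $\frac76$.

The example also shows why the greedy argument needs a case distinction. Equation (3) of [1] divides by $p^*(j)-p^0(j)$, which is negative for the second customer. Read literally, it yields $p^1=(-3,2)$. The repair is to take the minimum only over customers whose contract price rises, and to check the others separately. Our proof divides only by $r^N-1>0$.

*Remark 1.* The straight line algorithm of [1] is itself correct, and it can be verified in the same way. If $q\le1$, it moves to $p^*$ in one step, which is feasible. If $q>1$, it stays on the segment and multiplies the contract price of a customer attaining $q$ by $r$ in every step but the last. Its output is thus

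$$p^t=p^0+\frac{\rho_t-1}{q-1}\,(p^*-p^0),\qquad \rho_t=\min\{r^t,q\},\qquad t=0,\ldots,t_q,$$

which takes the same number of operations as (2), up to a constant factor. With $s=\rho_t/\rho_{t-1}\in[1,r]$, the computation in (3) gives

$$s\,p^{t-1}(j)-p^t(j)=(s-1)\,\frac{q\,p^0(j)-p^*(j)}{q-1}\ge0\qquad(j\in W^*).$$

Hence $p^t(j)\le s\,p^{t-1}(j)\le r\,p^{t-1}(j)$. This schedule coincides with (2) when $q=r^N$ and $N=t_q$.

## 3 Conclusion

For affine contracts with a common growth cap, the obvious necessary condition (1) is also sufficient. Under schedule (2), each customer's slack in every period is a fixed positive multiple of her slack in (1). This gives the minimum number of periods, and a feasible schedule for every longer horizon. The revenue maximization problem also studied in [1] is a separate question, and we make no claim about the revenue of (2).

## References

1. A. Berger, A. Grigoriev, and J. van Loon, *Price strategy implementation*, METEOR Research Memorandum RM/08/035, Maastricht University, 2008. Journal version in Computers & Operations Research 38 (2011).
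2. A. Grigoriev, J. van Loon, M. Sviridenko, M. Uetz, and T. Vredeveld, *Bundle pricing with comparable items*, Algorithms – ESA 2007, Lecture Notes in Computer Science, vol. 4698, Springer, 2007, pp. 475–486.
3. S. G. Kellison, *The theory of interest*, 3rd ed., McGraw-Hill, 2009.
4. R. D. Nussbaum, *Hilbert's projective metric and iterated nonlinear maps*, Memoirs of the American Mathematical Society 75 (1988), no. 391.
5. R. D. Nussbaum and C. Walsh, *A metric inequality for the Thompson and Hilbert geometries*, arXiv:math/0405130, 2004.
6. A. Papadopoulos and M. Troyanov, *Weak Finsler structures and the Funk metric*, arXiv:0804.0705, 2008.
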